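# On Reducing Linear Record Matching Packages to Grid Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Arasu, Götz, and Kaushik reduce the active learning of monotonic linear classifiers to a search over the $(k+1)^d$ points of a grid. Their reduction theorem asserts an order-preserving map from classifiers onto the grid whose domain approximates every classifier to within volume $d/k$. We prove this theorem in a few lines. Their algorithm needs an order-preserving map in the opposite direction, and we give one by a single formula, with error $d/(k+1)$. For $d=2$ and large $k$, no one-to-one map satisfies their theorem. We also show that their other theorem, that monotonic classifiers suffice when precision is monotonic, holds when similarity vectors are distinct and can fail otherwise. We determine the worst-case loss in recall.

**Categories and Subject Descriptors:** H.2 [**Database Management**]: Systems

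**General Terms:** Algorithms, Theory

**Keywords:** Record Matching, Active Learning, Linear Classifiers

## 1. INTRODUCTION

A *record matching package* decides from $d$ similarity scores whether two records describe the same entity. For example, it might accept a pair of organizations when the name score plus half the address score is at least 1. Arasu, Götz, and Kaushik [1] study how to learn a package of large recall whose precision is at least a given threshold. Their algorithm searches the grid $G=\{0,1/k,\ldots,1\}^d$, whose points stand for conjunctions of similarity thresholds.

**The reduction theorem:** Two theorems are stated in [1]. We regard the second as the main one, since it carries the algorithm over to linear classifiers. In the notation of Section 2, it asserts that there is a partial map $\mathcal Q$ from monotonic linear classifiers onto $G$ with two properties:

1. If $L_1\preceq L_2$ both lie in the domain of $\mathcal Q$, then $\mathcal Q(L_1)\preceq\mathcal Q(L_2)$.
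2. Every monotonic linear classifier differs from some member of the domain on a set of volume at most $d/k$.

We prove this for all $d,k\ge1$ by counting rejected points on each coordinate axis (Theorem 2(a)). The resulting map is total, so the second property holds with error zero.

The statement alone does not justify the algorithm. The algorithm turns a grid point into a classifier, so it needs order to be preserved *from points to classifiers*, and it needs the classifiers so obtained to approximate all others. We prove this as well, with error $d/(k+1)$ (Theorem 2(b)). The idea is to let the smallest coordinate of the point set the threshold, and to let each coordinate's excess over the smallest set its weight. One identity then gives both the order and the error bound. Using two separate maps is unavoidable in general: for $d=2$ and large $k$, $\mathcal Q$ cannot be one-to-one (Proposition 1).

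The construction in [1] is deferred to a full version. We have not seen that version and know of no other proof, so we cannot make a line-by-line comparison. Our proof of Theorem 2 uses no result of [1], and nothing beyond Fubini's theorem.

**Restricting to monotonic classifiers:** The first theorem of [1] says that, when precision is monotonic, any classifier can be replaced by a monotonic one that keeps the precision threshold and loses no recall. As printed, this is false, and four record pairs give a counterexample. If at most $m$ pairs share a similarity vector, the worst-case loss in recall is exactly $m-1$ (Theorem 1). In particular, the printed statement holds when the vectors are distinct.

**Roadmap:** Section 2 fixes notation, and Section 3 treats monotonic classifiers. Section 4.1 recalls the grid search and its cost. Section 4.2 contains the main proof, which depends only on Section 2. Section 5 discusses related work.

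## 2. PRELIMINARIES

The input is a finite set of record pairs. Each is a match or a non-match and has a *similarity vector* in $[0,1]^d$. We write $x\preceq y$ if $x_i\le y_i$ for every $i$, and we write $e_i$ for the $i$th unit vector. Throughout, $d,k\geq 1$ are integers and $G=\{0,1/k,\ldots,1\}^d$.

We identify a classifier with the subset of $[0,1]^d$ that it accepts. As in [1], the *recall* of a set is the number of pairs whose vectors lie in it, and its *precision* is the fraction of those pairs that are matches. A classifier that accepts no pair is given precision 1.

A classifier is *monotonic* if accepting $x$ implies accepting every $y\succeq x$. A *threshold function* is a boolean formula in tests $x_i\ge\theta$.

*Definition 1.* A *monotonic linear classifier* is a set $\{x\in[0,1]^d: w\cdot x\ge1\}$ with all $w_i\ge0$. We write $L_1\preceq L_2$ if $L_2\subseteq L_1$. The *distance* between two classifiers is the volume of their symmetric difference.

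## 3. MONOTONICITY OF PRECISION

The following assumption is Definition 3 of [1]. A *region* is a path-connected subset of $[0,1]^d$, so a single point is a region.

*Definition 2.* Precision is *monotonic* if $Prec(C_1)\ge Prec(C_2)$ whenever $C_1$ and $C_2$ are regions that both contain pairs and $x\succeq y$ for all $x\in C_1$, $y\in C_2$.

**THEOREM 1.** *Suppose that precision is monotonic and at most $m$ pairs share a similarity vector. If some classifier has precision at least $\tau$ and recall $r$, then some monotonic threshold function has precision at least $\tau$ and recall at least $r-m+1$. For every $m$, this bound is best possible, even among arbitrary monotonic classifiers.*

PROOF. List the vectors that occur by decreasing precision, breaking ties by decreasing coordinate sum. A vector precedes every other vector that it dominates. Hence, for any prefix $P$ of the list, the monotonic function $\bigvee_{f\in P}\bigwedge_i(x_i\ge f_i)$ accepts exactly the listed vectors in $P$.

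Take the longest prefix containing at most $r$ pairs. It contains $r'\ge r-m+1$ pairs, and we may assume $r'>0$. Score each pair by the precision of its vector, so that the precision of a classifier is the mean score of the pairs it accepts. The prefix holds the $r'$ highest scores, and their mean is at least the mean of any $r$ scores. Its precision is therefore at least $\tau$.

For sharpness, let $d=1$ and $\tau=1/m$. Put one match at $1$, $m$ non-matches at $1/2$, and $m-1$ non-matches at $0$. Precision is monotonic, because $Prec(C_2)>0$ forces $1\in C_2$ and hence $C_1=\{1\}$. Rejecting only $1/2$ gives precision $1/m$ and recall $m$. A monotonic classifier with recall above 1 accepts $1/2$, so its precision is at most $1/(m+1)$. □

The case $m=1$ is Theorem 1 of [1] for distinct vectors. The example with $m=2$ refutes that theorem without this restriction. A remark in [1] extends it to linear classifiers, but the extension fails even for distinct vectors.

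*Example 1.* Put a match at $\langle\frac14,\frac14,1\rangle$ and non-matches at $\langle1,0,1\rangle$ and $\langle0,1,1\rangle$. These vectors are incomparable, so precision is monotonic. The classifier $2x_3-2x_1-2x_2\ge1$ has precision 1 and recall 1. A monotonic linear classifier that accepts the match also accepts the midpoint of the two non-matches, and hence one of them. □

## 4. ALGORITHMS

### 4.1 Conjunction of Similarity Thresholds

Suppose that each $p\in G$ carries a classifier $M_p$, and that $p\preceq p'$ implies $M_{p'}\subseteq M_p$. Conjunctions of thresholds are the case $M_p=\{x:x\succeq p\}$. Call $p$ *true* if $Prec(M_p)\ge\tau$ and *false* otherwise. Let $MinTrue$ and $MaxFalse$ be the sets of minimal true and maximal false points.

The next lemma is the upper bound for the algorithm ALGP of [1]. We include the standard argument [3, 4] to show what the reduction must supply.

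**LEMMA 1.** *Assume that every point above a true point is true. With exact precision and recall oracles, a true point of maximum recall, if there is one, can be found with $O(d\log(k+1)\,|MinTrue|+|MaxFalse|)$ precision evaluations and $|MinTrue|$ recall evaluations.*

PROOF. Maintain sets $T\subseteq MinTrue$ and $F\subseteq MaxFalse$, initially empty. Call $p$ *open* if there is no $t\in T$ with $t\preceq p$ and no $f\in F$ with $p\preceq f$. While an open point exists, evaluate a maximal one, $p$.

- If $p$ is false, add it to $F$. Each point strictly above $p$ is not open and lies below no member of $F$, so it is true. Thus $p\in MaxFalse$.
- If $p$ is true, lower each coordinate in turn by binary search, as far as the point stays true. Add the result to $T$. It is minimal, since a coordinate that could be lowered at the end could have been lowered further at its turn. It is new, since $p$ was open.

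This gives the stated number of precision evaluations. At the end, every true point lies above a member of $T$. Recall does not increase along $\preceq$, so a member of $T$ with maximum recall is optimal. □

The hypothesis of Lemma 1 does not follow from Definition 2. With a match at $\langle1,0\rangle$, a non-match at $\langle0,1\rangle$, and $\tau=1/2$, the conjunction at $\langle0,0\rangle$ is true and the one at $\langle0,1\rangle$ is false.

### 4.2 Linear Classifier

We now prove the main theorem. Part (a) implies Theorem 2 of [1], since each classifier lies in the domain of $\mathcal Q$ and is at distance zero from itself. Part (b) supplies the nested family that Lemma 1 requires.

**THEOREM 2.** *Let $d,k\ge1$.*

*(a) There is a map $\mathcal Q$ from the class of all monotonic linear classifiers onto $G$ such that $L_1\preceq L_2$ implies $\mathcal Q(L_1)\preceq\mathcal Q(L_2)$.*

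*(b) There are monotonic linear classifiers $L_p$, $p\in G$, such that $p\preceq p'$ implies $L_p\preceq L_{p'}$, and every monotonic linear classifier is within distance $d/(k+1)$ of some $L_p$.*

PROOF OF (a). Let $\mathcal Q(L)_i$ be the fraction of the points $\frac1k e_i,\frac2k e_i,\ldots,e_i$ that $L$ rejects. A smaller accepted set rejects at least as many, so $\mathcal Q$ preserves order. Given $p\in G$, the classifier with weights $w_i=k/(kp_i+1)$ rejects $\frac jk e_i$ exactly when $j\le kp_i$. It is therefore mapped to $p$. □

PROOF OF (b). For $q\in(0,2]^d$, put $\mu=\min_i q_i$ and

$$g_q(x)=\sum_{i=1}^d\max\{1+\mu-q_i,\,0\}\,x_i\;-\;d\mu .$$

Since $d\mu>0$, the set $H_q=\{x\in[0,1]^d:g_q(x)\ge0\}$ is a monotonic linear classifier. Distributing $d\mu$ among the terms gives

$$g_q(x)=\sum_{i=1}^d\max\Bigl\{x_i-\bigl(x_iq_i+(1-x_i)\mu\bigr),\;-\mu\Bigr\}.\tag{1}$$

Both $\mu$ and the weighted average $x_iq_i+(1-x_i)\mu$ are nondecreasing in $q$, and both move by at most $\|q-q'\|_\infty$ when $q$ is replaced by $q'$. So (1) shows that

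$$q\preceq q'\ \Rightarrow\ H_q\preceq H_{q'},\qquad\quad |g_q(x)-g_{q'}(x)|\le d\,\|q-q'\|_\infty.\tag{2}$$

Every monotonic linear classifier is some $H_q$. The empty one is $H_{\langle2,\ldots,2\rangle}$. A nonempty one has largest weight $W\ge1/d$. Taking $\mu=1/(dW)$ and $q_i=1+\mu-w_i/W\in[\mu,2]$ gives $\min_iq_i=\mu$ and $g_q(x)=(w\cdot x-1)/W$.

Cut $(0,2]$ into $k+1$ equal half-open intervals, and define $L_p=H_{c(p)}$, where

$$c(p)_i=\frac{2kp_i+1}{k+1}$$

ranges over their midpoints. By (2), this family preserves order.

Given $H_q$, round each $q_i$ to the midpoint of its interval, obtaining $q'=c(p)$ with $\|q-q'\|_\infty\le1/(k+1)$. Rounding is nondecreasing, so an index $i$ that minimizes $q_i$ also minimizes $q'_i$. For this index, $x_i$ has coefficient 1 in both $g_q$ and $g_{q'}$. With the other coordinates fixed, the two classifiers thus read $x_i\ge a$ and $x_i\ge a'$, where $|a-a'|\le d/(k+1)$ by (2). They disagree only for $x_i$ between $a$ and $a'$. Integrating over the other coordinates completes the proof. □

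*Example 2.* Let $d=2$ and $k=3$. The point $\langle0,\frac13\rangle$ gives the classifier $x_1+\frac12x_2\ge\frac12$, and the larger point $\langle\frac13,\frac13\rangle$ gives $x_1+x_2\ge\frac32$. The coefficient of $x_2$ has grown, but the threshold has grown enough to keep the second classifier inside the first. □

#### Use in Learning

Assume, as in [1], that precision at least $\tau$ passes from a monotonic linear classifier $L$ to every such classifier $L'\succeq L$. Then Lemma 1 with $M_p=L_p$ finds the best member of the family.

To compare with an arbitrary monotonic linear classifier $L$ of precision at least $\tau$, replace the midpoints in the proof by right endpoints. The same argument yields $L_p\subseteq L$ at distance at most $2d/(k+1)$. This $L_p$ meets the precision threshold, so the search loses, relative to $L$, at most the number of pairs in $L\setminus L_p$. As in [1], the bound is on volume, and turning it into a bound on recall requires an assumption on the data.

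#### Why Two Maps Are Needed

The discussion in [1] refers to an inverse $\mathcal Q^{-1}$. The following shows that the reduction theorem cannot in general be strengthened to provide one. It is not used above.

**PROPOSITION 1.** *For $d=2$ and all sufficiently large $k$, no one-to-one partial map onto $G$ has properties 1 and 2 of Section 1.*

PROOF. Suppose that $\mathcal Q$ is such a map, and let $L^*=\mathcal Q^{-1}(\langle0,1\rangle)$. Only $2k+1$ grid points are comparable with $\langle0,1\rangle$, so at most $2k+1$ members of the domain are comparable with $L^*$. We find more.

First suppose that $L^*$ rejects $\langle\frac12,\frac12\rangle$, and hence all of $[0,\frac12]^2$. For $a,b\in[\frac18,\frac14]$, let $T_{a,b}$ be the classifier $x/a+y/b\ge1$. Choose $L'$ in the domain within distance $2/k<1/512$ of it.

The classifier $T_{a,b}$ rejects $[0,\frac1{16})\times[\frac1{32},\frac1{16})$, which has area $1/512$. So $L'$ rejects a point of this rectangle, and hence rejects $\langle0,\frac1{32}\rangle$. If $L'$ also rejected $\langle\frac12,0\rangle$, it would reject the triangle spanned by these two points and the origin. The part of that triangle with $x\ge\frac14$ has area $1/512$ and is accepted by $T_{a,b}$, a contradiction. So $L'$ accepts $\langle\frac12,0\rangle$ and, by symmetry, $\langle0,\frac12\rangle$. Therefore $L^*\subseteq L'$.

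For $0\le y\le\ell=\frac18$, the signed horizontal gap between the boundaries of $T_{a,b}$ and $T_{a',b'}$ is an affine function $h(y)$ with $h(0)=a-a'$. Their distance is thus at least

$$\Bigl|\int_0^{\ell/\sqrt2}h-\int_{\ell/\sqrt2}^{\ell}h\Bigr|=(\sqrt2-1)\,\ell\,|a-a'|,$$

and likewise with $|b-b'|$. Let $(a,b)$ range over a square lattice of spacing $80/k$. This gives at least $(k/640)^2$ classifiers at pairwise distance greater than $4/k$. Their approximants $L'$ are distinct and comparable with $L^*$, which is impossible for large $k$.

If $L^*$ accepts $\langle\frac12,\frac12\rangle$, use the monotonic linear classifiers $(1-x)/a+(1-y)/b\le1$. The same argument applies after reflecting the square through its center and exchanging acceptance with rejection. □

## 5. RELATED WORK

Earlier work relates to this paper in three ways.

First, the model, the algorithm ALGP, and the idea of searching linear classifiers through a grid are due to Arasu, Götz, and Kaushik [1]. They also state a lower bound on oracle calls, which we do not address. Rounding the weights of a halfspace, and bounding the volume of a slab along its heaviest coordinate, are standard devices. We know of no earlier use of the parametrization (1), which makes such rounding compatible with containment.

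Second, the auxiliary arguments rest on classical ideas. The ordering in Theorem 1 is that of the Neyman–Pearson lemma [5]. The proof of Lemma 1 is the boundary enumeration of Gainanov [3] and Gunopulos et al. [4], adapted to grids in [1]. We claim no novelty for it.

Third, later work studies other guarantees for active record matching. Bellare et al. [2] approximately maximize recall under a precision constraint, using as a black box an active learner for 0-1 loss. Tao [6] studies the tradeoff between labels and errors for general monotone classifiers.

## 6. CONCLUSION

The reduction theorem of [1] follows from counting rejected points on the axes. The reverse map that its algorithm needs follows from one explicit formula, with error $d/(k+1)$. Under monotonic precision, restricting to monotonic classifiers costs at most $m-1$ in recall when at most $m$ pairs share a similarity vector, and this loss can occur.

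## 7. REFERENCES

[1] A. Arasu, M. Götz, and R. Kaushik. On active learning of record matching packages. In *Proc. of the 2010 ACM SIGMOD Intl. Conf. on Management of Data*, pages 783–794, 2010.

[2] K. Bellare, S. Iyengar, A. Parameswaran, and V. Rastogi. Active sampling for entity matching. In *Proc. of the 18th ACM SIGKDD Intl. Conf. on Knowledge Discovery and Data Mining*, 2012.

[3] D. N. Gainanov. On one criterion of the optimality of an algorithm for evaluating monotonic Boolean functions. *USSR Computational Mathematics and Mathematical Physics*, 24(4):176–181, 1984.

[4] D. Gunopulos, R. Khardon, H. Mannila, et al. Discovering all most specific sentences. *ACM Trans. on Database Systems*, 28(2):140–174, 2003.

[5] J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Phil. Trans. of the Royal Society A*, 231:289–337, 1933.

[6] Y. Tao. Entity matching with active monotone classification. In *Proc. of the 37th ACM Symp. on Principles of Database Systems*, 2018.
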